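\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{conddes}{Design Restriction}
\newtheorem{des}{Design}
\newcommand{\1}{\bm{1}}
\newcommand{\0}{\bm{0}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\DID}{\text{DID}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Difference-in-Differences with Forward-Looking Agents:\\ When Temporary Treatments Identify Permanent Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when event studies of temporary treatments reveal the effects of other policies, such as permanent or pre-announced ones. We assume parallel trends, and outcomes that are linear in current and past forecasts of the treatment. The coefficients are group-specific, time-invariant, geometrically decaying in the forecast horizon, and mean independent of the treatment path given its first change. After that change, forecasts are rational given the treatment history. For long panels in which the treatment can always return to the status quo, resetting forecasts, we prove a dichotomy: either forecasts span a finite-dimensional space, or the effects of all policies are identified. With one finite spell of a binary treatment, the effect of a permanent policy is thus identified if and only if the generating function of spell lengths is not rational. Under power-law spell lengths and bounded variances, it can be estimated at almost the parametric rate. With $G$ groups and beta-geometric lengths of tail index $\alpha$, the minimax rate is $(\log G)^{3\alpha/2}/\sqrt G$. We also characterize when aggregated event studies determine the long-run effect if agents have private information and lagged effects fade geometrically.
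\end{abstract}

\section{Introduction}

Consider a panel of groups exposed to a treatment that can be introduced and later withdrawn. De Chaisemartin and D'Haultf\oe uille (2020), hereafter dCDH, show that parallel trends identifies the effect of each observed treatment path relative to the status quo, whatever the effects of lagged treatments. They also point out the limits of this result. The design chooses the parameters, and those parameters are hard to interpret structurally. A planner would like to know what a different policy would do, and first of all what would happen if the treatment were made permanent.

It is tempting to answer with the groups that happened to remain treated. But agents in those groups knew that the treatment could end. Suppose that the outcome equals twice the expected treatment for the next period, minus the current treatment. Suppose also that a binary treatment arrives by surprise, and then survives each period with probability $1/4$. The measured effect is $-1/2$ in every treated period, while a permanent treatment has an effect of $+1$. Effects are homogeneous and there are no pre-trends. Even the no-anticipation assumption holds, since the outcome is a function of the treatment history. This is the critique of Lucas (1976): that function changes when the policy does.

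This paper shows that non-absorbing treatments can supply their own remedy. A repeal cancels the doses that agents were still expecting. If the risk of repeal depends on the age of the policy, repeals at different ages cancel different expected paths. We determine exactly what these comparisons identify.

We let the outcome be linear in all current and past forecasts of all future treatments. The coefficients are group-specific and time-invariant, and they decay geometrically with the forecast horizon. We do not assume a parametric model, a finite number of leads or lags, or a known discount factor. We maintain parallel trends and rational forecasts after the first treatment change, and we allow selection on gains into that first change. We obtain three results.

The first is a dichotomy, for long panels in which the treatment can always return to the status quo and such a return resets forecasts. Either the forecasts generated by the design lie in a finite-dimensional space, or the average effect of every policy is identified. In binary designs with single or recurrent finite spells, the effect of a permanent policy is identified if and only if the probability generating function of spell lengths is not rational. With geometric spells, it can be any real number. With Poisson or power-law spells, it is point identified, as is the effect of any announced path. When spells recur and lagged effects fade geometrically, identification survives unrestricted selection on gains and unobserved group-specific spell distributions.

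The second result concerns precision, in single-spell designs with bounded variances. If spell lengths follow a power law, permanent effects can be estimated at the rate $G^{-1/2+\epsilon}$ for every $\epsilon>0$. For beta-geometric lengths with tail index $\alpha$, the minimax rate is exactly $(\log G)^{3\alpha/2}/\sqrt G$. A weighted sum of difference-in-differences (DID) comparisons attains it with $O(\log^3G)$ periods. If spell lengths have exponential tails, a polynomial loss is unavoidable.

The third result lets agents have private information about future treatments, and uses only aggregated event studies of the outcome and of the treatment. Suppose that lagged effects fade geometrically and that switchers' average treatment converges. The long-run effect is then determined in exactly two cases. In the first, this convergence is slower than exponential. In the second, the limit differs from the status quo and groups that have not switched expect no change.

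Section 2 presents the model. Section 3 states the results. Proofs are in the Appendix.

\subsection*{Related literature}

We build on the path-specific effects of dCDH. To evaluate other policies, de Chaisemartin and D'Haultf\oe uille (2025) use a distributed-lag model with random coefficients. Our model reduces to one of that kind when forecasts do not matter. Abbring and van den Berg (2003) note that no anticipation is compatible with agents knowing the distribution of future treatments. Malani and Reif (2015) estimate models in which expected treatments affect outcomes.

The two closest papers are Hennessy and Strebulaev (2020) and McKay and Wolf (2023). The former show that responses to Markov policy shocks can differ in size and sign from permanent effects, and correct them within an investment model. Hennessy and Livdan (2021) add learning. Our dichotomy shows that finite-state policies are special, and that other policies can make a model-based correction unnecessary. McKay and Wolf show that in linearized economies, responses to policy news at all horizons determine outcomes under any policy rule (see also Barnichon and Mesters, 2023). We borrow that principle. Its practical obstacle is that each known shock or rule change reveals only a slice of the required responses (Manuel and Wolf, 2026). We give a necessary and sufficient condition for one repealable treatment, under one regime, to reveal all of them. To our knowledge, this condition and our rates are new.

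It is an old idea that richer policy dynamics help identify rational-expectations models (Pesaran, 1981). Sargent (1971) and Fisher and Seater (1993) tie the identification of long-run effects to unit roots, and Bae, Jensen and Murdock (2005) consider fractional integration. Our third result locates the boundary at exponential convergence.

On the technical side, Lemma \ref{lem:shift} is an elementary relative of results on the backward shift in Douglas, Shapiro and Shields (1970). Our minimax estimator averages Richardson extrapolations. The matching lower bound uses Chebyshev--Markov rational functions (see Borwein and Erd\'elyi, 1995).

\section{Model, design, and assumptions}

\subsection{Model}

\paragraph{Data.} We observe $G$ independent and identically distributed groups over $T$ periods. The treatment $D_{g,t}$ takes finitely many values. We condition throughout on $D_{g,1}$, and let $X_{g,t}=D_{g,t}-D_{g,1}$ and $\bm X_g=(X_{g,t})_{t\ge1}$. The first switch occurs at $F_g=\min\{t:X_{g,t}\neq0\}$, with $F_g=\infty$ if there is none. A parameter is \emph{identified} if it is determined by the law of $(X_{g,t},Y_{g,t})_{t\geq1}$. This is a long-panel notion. Our estimation results say how fast $T$ should grow.

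\paragraph{Notation.} Sequences are indexed by $j\geq0$. We write $\ip{r}{v}=\sum_jr(j)v(j)$ and $\1=(1,1,\dots)$. The shift is $(\Z v)(j)=v(j+1)$, and $v[z]=\sum_jv(j)z^j$ is the generating function of $v$. Finally, $(x)_k=x(x+1)\cdots(x+k-1)$.

\paragraph{Outcomes.} Let $f_{g,s}(j)$ be the forecast of $X_{g,s+j}$ that agents in $g$ hold at $s$. The sequence $f_{g,s}$ is bounded, and $f_{g,s}(0)=X_{g,s}$.

\begin{hyp}\label{h:lin}
(Linear responses to forecasts) Under every policy,
$$Y_{g,t}=U_{g,t}+\sum_{s=1}^t\ip{r_{g,t-s}}{f_{g,s}},$$
where $U_{g,t}$ is integrable, and neither $U_{g,t}$ nor $r_g=(r_{g,k})_{k\geq0}$ depends on the policy. For some constants $B<\infty$ and $\beta\in(0,1)$, $|r_{g,k}(j)|\leq B\beta^j$ for all $k,j$.
\end{hyp}
Here $r_{g,k}(j)$ is the effect, $k$ periods later, of expecting one more dose $j$ periods ahead. A firm with quadratic adjustment costs and discount factor $b$ has $r_{g,k}(j)\propto\lambda_g^k(b\lambda_g)^j$. In linearized heterogeneous-agent models, $r_g$ is the ``fake news'' matrix of Auclert et al.\ (2021). Linearity and time invariance are substantive restrictions that dCDH do not need. Our identification results treat $B$ and $\beta$ as unknown. We say that \emph{lagged effects fade} if, moreover, $|r_{g,k}(j)|\leq B\beta^{k+j}$.

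\subsection{Identifying assumptions}

\begin{hyp}\label{h:fc}
(Forecasts under the observed policy) (i) For $s<F_g$, $f_{g,s}=f^\circ$, a known sequence. (ii) For $s\geq F_g$, $f_{g,s}(j)=E[X_{g,s+j}|X_{g,1},\dots,X_{g,s}]$.
\end{hyp}
If $f^\circ=0$, the first switch is a surprise. Under Assumption \ref{h:fc}, forecasts are a function $f(h)$ of the treatment history $h$, so dCDH's no-anticipation condition holds. The status-quo outcome is $Y^\circ_{g,t}=U_{g,t}+\sum_{s=1}^t\ip{r_{g,t-s}}{f^\circ}$.

\begin{hyp}\label{h:pt}
(Parallel trends) For all $t\ge2$, $E[Y^\circ_{g,t}-Y^\circ_{g,t-1}|\bm X_g]$ does not depend on $\bm X_g$, and $P(F_g>t)>0$.
\end{hyp}

\begin{hyp}\label{h:sel}
(Selection on gains) On $\{F_g<\infty\}$, $E[r_g|\bm X_g]=E[r_g|F_g,X_{g,F_g}]$.
\end{hyp}
Effects may thus be related in any way to the date and size of the first switch, but not to later changes. Proposition \ref{p:sel} drops Assumption \ref{h:sel}, and Theorem \ref{t:info} allows for information beyond the treatment history.

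\subsection{Design}

Fix a \emph{cohort} $\Co=\{F_g=F,X_{g,F}=x_0\}$ with positive probability. Let $\mathcal H$ be the set of histories of length at least $F$ that have positive probability in that cohort.

\begin{conddes}\label{d:rep}
(Repeal is possible and resets forecasts) For all $h\in\mathcal H$, $(h,0)\in\mathcal H$ and $f(h,0)=f^\circ$.
\end{conddes}
Between two visits to the status quo, the dose may rise, fall, cross its baseline, and depend on its past in any way. Here are two binary examples. In both, the length $L$ of a spell is finite, and $p_a=P(L=a)>0$ for all $a\geq1$. We let $S_a=P(L>a)$.

\begin{des}\label{d:one}
(One spell) $f^\circ=0$, and in the cohort $X_{g,t}=1\{F\leq t<F+L_g\}$, with $L_g\sim p$.
\end{des}
This is dCDH's design in which groups join and then leave treatment.

\begin{des}\label{d:rec}
(Recurrent spells) After each untreated period, a spell starts with probability $q\in(0,1)$. Starts and lengths are independent, lengths have law $p$, and $f^\circ$ is the rational forecast in an untreated period.
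\end{des}

\section{Policy effects and their estimators}

\subsection{Identification}

\paragraph{Definition of the policy effects.} Let $\bar r_k=E[r_{g,k}|\Co]$. Consider two scenarios whose forecasts agree up to some date, and then differ by bounded sequences $u=(u_0,\dots,u_{\ell-1})$ over $\ell$ periods. In the last of these periods, the cohort's average outcomes differ by
$$\theta(u)=\sum_{a=0}^{\ell-1}\ip{\bar r_{\ell-1-a}}{u_a}.$$
A credibly announced path of extra doses $x$ has $u_a=\Z^ax$. This covers sunset clauses and delayed starts. A change in the stochastic process of the treatment gives one $u$ for each history. Our leading parameter is the effect of a permanent one-unit increase after $\ell$ periods,
$$\pi_\ell=\sum_{k=0}^{\ell-1}\ip{\bar r_k}{\1}.$$

\paragraph{Main result.} Let $v(h)=f(h)-f^\circ$, and let $V$ be the linear span of $\{v(h):h\in\mathcal H\}$. This space depends only on the law of the treatment.

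\begin{thm}\label{t:main}
Suppose that Assumptions \ref{h:lin}--\ref{h:sel} and Design Restriction \ref{d:rep} hold.
\begin{enumerate}
\item If $\dim V=\infty$, every $\bar r_k$ is identified, and so is every policy effect $\theta(u)$.
\item If $\dim V<\infty$, $\theta(u)$ is identified when $u_0,\dots,u_{\ell-1}$ all belong to $V$. Otherwise its identified set is $\mathbb R$.
\end{enumerate}
\end{thm}

\begin{cor}\label{c:rat}
Suppose that Assumptions \ref{h:lin}--\ref{h:sel} hold in Design \ref{d:one} or \ref{d:rec}. If $\sum_ap_az^a$ is not a rational function, every policy effect is identified. If it is rational, the identified set of each $\pi_\ell$ is $\mathbb R$.
\end{cor}

\paragraph{Interpretation of Theorem \ref{t:main}.} Take two sets of groups with the same history until $t-1$. The first returns to the status quo at $t+1$, the second at $t$, and both then stay there. They held the same forecasts at every date except $t$. Their DID at $t+k$ therefore equals $\ip{\bar r_k}{v(h)}$, where $h$ is the first set's history at $t$.

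Infinitely many such equations need not determine $\bar r_k$. They do here for two reasons. Rational forecasts make $V$ invariant under the shift. And a nonzero, geometrically decaying response cannot be orthogonal to an infinite-dimensional shift-invariant space of bounded sequences.

Point 2 applies whenever the treatment is a function of a time-homogeneous finite Markov chain, a common modelling choice. Point 1 applies to shifted Poisson spell lengths. It also applies to all lengths without exponential moments, since a rational generating function implies exponential tails. In Design \ref{d:one} with Poisson lengths, every spell ends and the repeal hazard tends to one. Nobody ever regards the treatment as permanent, yet $\pi_\ell$ is identified.

\paragraph{Unrestricted selection on gains.} With recurrent spells, each group can be compared with itself.

\begin{prop}\label{p:sel}
Suppose that, conditional on an unobserved type $(q_g,p_g)$, group $g$ follows Design \ref{d:rec} with those parameters. Suppose that its forecasts, including its status-quo forecast $f_g^\circ$, are rational given its type and history. Let Assumptions \ref{h:lin} and \ref{h:pt} hold, and let lagged effects fade. If the generating function of $p_g$ is almost surely not rational, $E[r_g|\bm X_g]$ is identified.
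\end{prop}
Groups that gain more may then be treated more often and for longer, and their agents may know it.

\paragraph{Staggered adoption.} The argument also applies when $X_{g,t}=1\{t\geq F_g\}$, with adoption in the role of repeal. Suppose that forecasts are rational at all dates, that all adoption dates $t\ge2$ are possible, and that $E[r_g|F_g]=\bar r$. Maintain Assumption \ref{h:lin} and parallel trends for the not-yet-treated outcome. Adoption at $s$ raises the forecast by $v_s(j)=P(F_g>s+j|F_g>s)$. The DID at $s+k$ between cohorts $s$ and $s+1$ is thus $\ip{\bar r_k}{v_s}$. The $v_s$ span a shift-invariant space, so by Lemma \ref{lem:shift} below, $\bar r$ is identified if $\sum_tP(F_g>t)z^t$ is not rational.

\subsection{Estimation and optimal rates}

\paragraph{Elementary comparisons.} We now consider Design \ref{d:one}, with $\ell$ fixed.

\begin{hyp}\label{h:var}
(Bounded variances) For some $\sigma>0$ and all $t\geq 2$, $\operatorname{Var}(Y_{g,t}-Y_{g,t-1}|\bm X_g)\leq\sigma^2$.
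\end{hyp}
For $a\geq1$, let $\DID_{a,k}$ be the average of $Y_{g,F+a+k}-Y_{g,F+a-1}$ among the cohort's groups with $L_g=a+1$, minus the same average among those with $L_g=a$. A group still treated at $F+a$ forecasts $f_a(j)=S_{a+j}/S_a$. Conditional on the treatments, $\DID_{a,k}$ is therefore unbiased for $\ip{\bar r_k}{f_a}$.

Let $\mathcal R_G$ be the minimax root mean squared error for $\pi_\ell$. The worst case is over all models satisfying Assumptions \ref{h:lin}--\ref{h:var}, for a given law of the treatment and given $B>0$, $\beta$ and $\sigma$.

\begin{thm}\label{t:rate}
Suppose that Assumptions \ref{h:lin}--\ref{h:var} hold in Design \ref{d:one}.
\begin{enumerate}
\item Suppose that $p_a\sim\kappa a^{-\alpha-1}$, with $\kappa,\alpha>0$. For every $\epsilon>0$, there is an estimator of $\pi_\ell$ with error $O_P(G^{-1/2+\epsilon})$ that uses $O(G^\epsilon)$ periods. It requires no knowledge of $p$ beyond an upper bound on $\alpha$.
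\item Suppose that $P(L=a+1|L>a)=\alpha/(a+\gamma)$ for all $a\geq0$, with $\gamma>\alpha>0$. There are positive constants $c,C,C_0$ such that, for $G$ large and $T\geq C_0\log^3G$,
$$c\,\frac{(\log G)^{3\alpha/2}}{\sqrt G}\leq\mathcal R_G\leq C\,\frac{(\log G)^{3\alpha/2}}{\sqrt G}.$$
The lower bound holds for every $T$.
\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{t:rate}.} The beta-geometric law in Point 2 arises when the repeal probability is constant within a spell, is drawn from a beta distribution, and is unknown to agents. The upper bound is attained by
\begin{equation}\label{e:est}
\widehat\pi_\ell=\sum_{a=2}^{384n^3}w_a\sum_{k=0}^{\ell-1}\DID_{a,k},\qquad n=\left\lceil\frac{\log G}{\log(1/\beta)}\right\rceil,
\end{equation}
with the explicit weights of Lemma \ref{lem:w}. Old policies are expected to last, so their repeal resembles a permanent change. Using the single age $a$ leaves a bias that can be of order $1/a$. Combining the ages up to order $n^3$ makes the bias exponentially small in $n$. We have not optimized the constants, and the theorem does not guarantee precision in short panels.

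\paragraph{Other spell distributions and other policies.}

\begin{prop}\label{p:other}
Suppose that Assumptions \ref{h:lin}--\ref{h:var} hold in Design \ref{d:one}, with $p$, $B$ and $\beta$ known.
\begin{enumerate}
\item If $S_a=O(\lambda^a)$ for some $\lambda\in(0,1)$, then $\mathcal R_G\geq cG^{-\kappa}$ for some $c>0$, where $\kappa=\log\beta/(2\log\beta+\log\lambda)<1/2$.
\item Suppose that $S_a=\int_0^1\rho^ad\mu(\rho)$, where the probability measure $\mu$ has a density bounded away from zero on some interval. For some $\kappa>0$ and each $k$, there is an estimator using $O(\log G)$ periods such that $\sum_j|\widehat r_k(j)-\bar r_k(j)|=O_P(G^{-\kappa})$.
\end{enumerate}
\end{prop}
Point 1 shows that with light tails, identification is much weaker than under a power law. Point 2 gives a polynomial rate for every policy effect.

\subsection{Long-run effects under private information}

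\paragraph{Aggregated event studies.} Agents may hear of a repeal before it happens. We now drop Design Restriction \ref{d:rep}, and replace Assumption \ref{h:fc}(ii) with the following condition.

\begin{hyp}\label{h:info}
(Unknown information) For $s\geq F_g$, $f_{g,s}(j)=E[X_{g,s+j}|\mathcal I_{g,s}]$, for some information set $\mathcal I_{g,s}$ that contains $r_g$ and $X_{g,1},\dots,X_{g,s}$.
\end{hyp}
This allows for anything up to perfect foresight after the first switch. Let
$$\delta_\ell=E[Y_{g,F-1+\ell}-Y^\circ_{g,F-1+\ell}|\Co],\qquad x_a=E[X_{g,F+a}|\Co].$$
These are the cohort's event-study effects on the outcome and on the treatment. Both are estimated by dCDH's comparisons with not-yet-switchers. If lagged effects fade, the long-run effect $\pi_\infty=\lim_\ell\pi_\ell$ exists.

\begin{thm}\label{t:info}
Suppose that Assumptions \ref{h:lin}, \ref{h:fc}(i), \ref{h:pt}, \ref{h:sel} and \ref{h:info} hold, that lagged effects fade, and that $x_a\to x_\infty$.
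\begin{enumerate}
\item $\pi_\infty$ is determined by $(\delta_\ell)_{\ell\geq1}$, $(x_a)_{a\geq0}$ and $f^\circ$ if and only if at least one of the following holds:
\begin{enumerate}
\item there is no $\lambda\in(0,1)$ such that $x_a-x_\infty=O(\lambda^a)$;
\item $f^\circ=0$ and $x_\infty\neq0$.
\end{enumerate}
Otherwise, those sequences are compatible with every value of $\pi_\infty$.
\item Suppose also that $x_a-x_\infty\sim\kappa a^{-\alpha}$ with $\kappa\neq0$ and $\alpha>0$, that Assumption \ref{h:var} holds, and that $P(F_g=\infty)>0$. For every $\epsilon>0$, there is an estimator of $\pi_\infty$ with error $O_P(G^{-1/2+\epsilon})$ that uses $O(G^\epsilon)$ periods.
\end{enumerate}
\end{thm}

\paragraph{Interpretation of Theorem \ref{t:info}.} Case (b) is the familiar one. Part of the switch is permanent, and $\pi_\infty=\lim_\ell\delta_\ell/x_\infty$. Case (a) needs no permanent component, and $\sum_a|x_a|$ may even be finite. The two cases use different features of the data. In case (b) it is the limit of the event study, which is contaminated if control groups expect to be treated. In case (a) it is the approach to that limit, which is not. Necessity concerns aggregated event studies only: under the assumptions of Theorem \ref{t:main}, path-specific effects can identify more.

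\appendix
\section{Proofs}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $G$ or on indices that grow with it.

\subsection{Theorem \ref{t:main}}

\begin{lem}\label{lem:shift}
Let $W$ be a linear space of bounded sequences with $\Z W\subset W$. Suppose that $r\neq0$, that $|r(j)|\leq B\beta^j$ with $\beta<1$, and that $\ip{r}{v}=0$ for all $v\in W$. Then $\dim W<\infty$.
\end{lem}
\emph{Proof.} The function $r[z]$ is holomorphic on $|z|<1/\beta$, so it has finitely many zeros in the closed unit disk. Let $P$ be the monic polynomial with those zeros, counted with multiplicity. Then $H=P/r[\cdot]$ is holomorphic near the closed disk, so its Taylor coefficients are absolutely summable. As $\Z$ has norm one on bounded sequences, $P(\Z)=H(\Z)r[\Z]$. For $v\in W$, $(r[\Z]v)(i)=\ip{r}{\Z^iv}=0$ for all $i$. Hence $P(\Z)v=0$. The solutions of this recurrence form a space of dimension $\deg P$. \hfill$\square$

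\paragraph{Step 1: $\bar r_k$ is identified on $V$.} For $h\in\mathcal H$ of length $t$, let $h_s$ denote its first $s$ entries, and let
$$\tau(h)=E[Y_{g,t}-Y_{g,F-1}|h]-E[Y_{g,t}-Y_{g,F-1}|F_g>t].$$
As in Lemma 1 of dCDH, Assumption \ref{h:pt} gives $\tau(h)=E[Y_{g,t}-Y^\circ_{g,t}|h]$. By Assumptions \ref{h:lin}, \ref{h:fc} and \ref{h:sel},
$$\tau(h)=\sum_{s=F}^t\ip{\bar r_{t-s}}{v(h_s)}.$$
Set $\tau=0$ on histories made of zeros. By Design Restriction \ref{d:rep}, zeros can be appended to any $h\in\mathcal H$, and $v$ vanishes on the resulting histories. Thus
$$\tau(h,\0_k)-\tau(h_{t-1},\0_{k+1})=\ip{\bar r_k}{v(h)}.$$

\paragraph{Step 2: $\Z V\subset V$.} By iterated expectations, $\Z f(h)=\sum_xP(x|h)f(h,x)$, where $P(x|h)$ is the probability that the next dose is $x$. Apply this also to $h'=(h,0)$, for which $f(h')=f^\circ$, and subtract:
$$\Z v(h)=\sum_xP(x|h)v(h,x)-\sum_xP(x|h')v(h',x)\in V.$$

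\paragraph{Step 3: Point 1.} Take two models with the same observable law. The difference between their $\bar r_k$ decays geometrically, and is orthogonal to $V$ by Step 1. By Step 2 and Lemma \ref{lem:shift}, it is zero.

\paragraph{Step 4: Point 2.} Sufficiency follows from Step 1. Suppose that $u_a\notin V$, and let $k=\ell-1-a$. The space $V+\mathbb Ru_a$ is finite-dimensional, so its elements are determined by finitely many coordinates. Hence there is a finitely supported $\zeta$, orthogonal to $V$, with $\ip{\zeta}{u_a}=1$.

For groups in $\Co$, add $\eta\zeta$ to $r_{g,k}$, and subtract $\eta\ip{\zeta}{f^\circ}1\{t>k\}$ from $U_{g,t}$. Neither $Y^\circ_{g,t}$ nor $Y_{g,t}-Y^\circ_{g,t}$ changes. All assumptions still hold, with a larger $B$ if needed. But $\theta(u)$ increases by $\eta$, which is arbitrary. \hfill$\square$

\subsection{Corollary \ref{c:rat}}

Let $W$ be the span of the sequences $f_a=\Z^aS/S_a$, $a\geq0$. It is finite-dimensional if and only if $S$ satisfies a linear recurrence with constant coefficients. This holds if and only if $S[z]$ is rational, or equivalently $\sum_ap_az^a=1-(1-z)S[z]$ is.

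In both designs, $v(h)=0$ in untreated periods. At age $a$ of a spell, the remaining length has probability generating function $1-(1-z)f_a[z]$. The forecast restarts from $f^\circ$ when the spell ends. Therefore $f(h)[z]=f_a[z]+(1-(1-z)f_a[z])f^\circ[z]$, and
$$v(h)[z]=K(z)f_a[z],\qquad K(z)=1-(1-z)f^\circ[z].$$
Since $K(0)=1$, $\dim V=\dim W$.

It remains to show that $\1\notin V$. Otherwise $(1-z)K(z)w[z]=1$ for some $w\in W$. But $K$ is bounded on $(0,1)$, and $w(j)\to0$ implies $(1-z)w[z]\to0$ as $z\uparrow1$. This is a contradiction, and Theorem \ref{t:main} concludes. \hfill$\square$

\subsection{Proposition \ref{p:sel}}

By the strong law of large numbers, $(q_g,p_g)$ is almost surely a known function of $\bm X_g$. So is $v_a$, the difference between the group's forecast at age $a$ of a spell and $f_g^\circ$. Let $\tilde r_k=E[r_{g,k}|\bm X_g]$. By Assumption \ref{h:pt}, the following function of the path is identified for all $t$:
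$$E[Y_{g,t}-Y^\circ_{g,t}|\bm X_g]=\sum_{s\leq t}\ip{\tilde r_{t-s}}{f_{g,s}-f_g^\circ}.$$
Conditional on the type, the treatment regenerates in each untreated period. So almost surely, for all $N\geq1$ and $a,k\geq0$, the path contains a block of $N$ zeros, $a+1$ ones and $k$ zeros. At the end of the first such block, the display equals $\tau_{a,k}+O(\beta^N)$, where $\tau_{a,k}=\sum_{i=0}^a\ip{\tilde r_{a+k-i}}{v_i}$.

Letting $N\to\infty$ identifies $\tau_{a,k}$. With $\tau_{-1,k}=0$, it identifies $\ip{\tilde r_k}{v_a}=\tau_{a,k}-\tau_{a-1,k+1}$. By the two previous proofs, the $v_a$ span an infinite-dimensional shift-invariant space. Lemma \ref{lem:shift} then determines $\tilde r_k$, path by path. \hfill$\square$

\subsection{Point 2 of Theorem \ref{t:rate}}

Here $S_a\asymp a^{-\alpha}$ and $p_a\asymp a^{-\alpha-1}$ for $a\geq1$. Moreover, $f_a(j)=(a+\gamma-\alpha)_j/(a+\gamma)_j$ is the $j$th moment of a Beta$(a+\gamma-\alpha,\alpha)$ variable. Hence, if $r[z]=\sum_{k=0}^n\xi_k(1-z)^k$,
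\begin{equation}\label{e:m}
m(a):=\ip{r}{f_a}=\sum_{k=0}^n\xi_k\frac{(\alpha)_k}{(a+\gamma)_k}.
\end{equation}
The $n+1$ functions of $a$ on the right are linearly independent. Thus \eqref{e:m} is a bijection from polynomials of degree at most $n$ onto
$$\mathcal M_n=\{a\mapsto Q(a)/(a+\gamma)_n:\deg Q\leq n\}.$$
Also, $\ip{r}{\1}=\xi_0=m(\infty)$, which is the coefficient of $a^n$ in $Q$.

\begin{lem}\label{lem:w}
For every integer $n\geq\gamma$, there are weights $(w_a)_{2\leq a\leq384n^3}$ such that $|w_a|\leq8/a$ and $\sum_aw_am(a)=m(\infty)$ for all $m\in\mathcal M_n$.
\end{lem}
\emph{Proof.} Let $A=24n^3$. For $\nu\in[1/4,1/2]$ and $0\leq i\leq n$, let
$$y_i=i+\nu,\qquad b_i=A/y_i^2,\qquad a_i=\lceil b_i\rceil,\qquad e_i=2n/b_i.$$
Since $1/4\leq y_i\leq2n$, we have $6n\leq a_i\leq16A$ and $e_i\leq1/3$. For $j\neq i$, $|y_j^2-y_i^2|\geq y_j$, so $|b_i-b_j|\geq b_i/y_j\geq1/e_i$. It follows that
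$$|a_i-a_j|\geq|b_i-b_j|(1-e_i)\geq|b_i-b_j|\exp(-2e_i)>0.$$
By Lagrange interpolation, $m(\infty)=\sum_i\omega_im(a_i)$, where $\omega_i=(a_i+\gamma)_n/\prod_{j\neq i}(a_i-a_j)$. Each factor of $(a_i+\gamma)_n$ is at most $b_i+2n=b_i(1+e_i)$. As $3ne_i=y_i^2/(4n)$,
$$|\omega_i|\leq e^{y_i^2/(4n)}\prod_{j\neq i}\frac{y_j^2}{|y_j^2-y_i^2|}
=e^{y_i^2/(4n)}\,\frac{2\Gamma(i+2\nu)}{\Gamma(\nu)^2\,i!\,y_i}\,\frac{\Gamma(N)^2}{\Gamma(N-y_i)\Gamma(N+y_i)},$$
where $N=n+1+\nu$. On $[N-y_i,N+y_i]\subset[1,4n]$, $(\log\Gamma)''(x)\geq1/x\geq1/(4n)$. So the last ratio is at most $e^{-y_i^2/(4n)}$. Moreover, $\Gamma(i+2\nu)\leq\sqrt\pi\,i!$ and $\Gamma(\nu)^2\geq\pi$. Therefore $|\omega_i|\leq2/y_i$.

Now average over $\nu$:
$$w_a=4\int_{1/4}^{1/2}\sum_{i=0}^n\omega_i(\nu)1\{a_i(\nu)=a\}\,d\nu.$$
These weights remain exact on $\mathcal M_n$. The ranges of the $y_i$ are disjoint, so
$$|w_a|\leq8\int_{\sqrt{A/a}}^{\sqrt{A/(a-1)}}\frac{dy}{y}=4\log\frac a{a-1}\leq\frac8a.\eqno\square$$

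\paragraph{Upper bound.} Let $N_a$ be the number of groups in the cohort with $L_g=a$. Use \eqref{e:est} if $N_a\geq GP(\Co)p_a/2$ for all $a\leq384n^3+1$, and report zero otherwise. By Chernoff's bound, the second case has probability $o(1/G)$. It is negligible because $|\pi_\ell|\leq\ell B/(1-\beta)$.

In the first case, condition on the treatments and let $R=\sum_{k<\ell}\bar r_k$. The mean of $\widehat\pi_\ell$ is $\sum_aw_a\ip{R}{f_a}$. By Lemma \ref{lem:w}, the coordinates $j\leq n$ of $R$ cause no bias. The others cause a bias of at most $C\beta^n(1+\sum_a|w_a|)=O(G^{-1}\log n)$. Each group enters the comparisons of at most two ages, and each comparison spans at most $\ell$ outcome increments. So the variance is at most
$$C\sum_aw_a^2\left(\frac1{N_a}+\frac1{N_{a+1}}\right)\leq\frac CG\sum_{a\leq384n^3}a^{\alpha-1}\leq\frac{Cn^{3\alpha}}G.$$

The lower bound requires a response that is almost invisible at ages well below $n^3$.

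\begin{lem}\label{lem:hard}
For $n$ large, there is a sequence $r$ supported on $\{0,\dots,n\}$, with $\ip{r}{\1}=1$ and $\max_j|r(j)|\leq C_1^n$, such that $m(a)=\ip{r}{f_a}$ satisfies $m(0)=0$ and
\begin{equation}\label{e:kl}
\sum_{a\geq1}p_am(a-1)^2+\sum_{a\geq1}S_a\big(m(a)-m(a-1)\big)^2\leq Cn^{-3\alpha}.
\end{equation}
The constant $C_1>1$ does not depend on $n$.
\end{lem}
\emph{Proof.} Fix an integer $J>\alpha+1$ and take $n\geq\max(\gamma,2J)$. Split $\{0,\dots,n-1\}$ into its residue classes $K_1,\dots,K_J$ modulo $J$. Let $\gamma_k=\gamma+k$ and, for $a>0$,
$$\Lambda_l=2\sum_{k\in K_l}\sqrt{\gamma_k},\qquad\Phi_l(a)=2\sum_{k\in K_l}\arctan\sqrt{\gamma_k/a},\qquad m_l(a)=\frac{\sqrt a\,\sin\Phi_l(a)}{\Lambda_l}.$$
Then $\Lambda_l\geq cn^{3/2}$ and $m_l(\infty)=1$. With $s=\sqrt a$,
\begin{equation}\label{e:cm}
m_l(a)=\frac{s}{2\mathrm i\Lambda_l}\left[\prod_{k\in K_l}\frac{s+\mathrm i\sqrt{\gamma_k}}{s-\mathrm i\sqrt{\gamma_k}}-\prod_{k\in K_l}\frac{s-\mathrm i\sqrt{\gamma_k}}{s+\mathrm i\sqrt{\gamma_k}}\right].
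\end{equation}
This is an even function of $s$. It equals a real polynomial in $a$ of degree $\#K_l$, divided by $\prod_{k\in K_l}(a+\gamma_k)$. Hence $m=\prod_lm_l$ belongs to $\mathcal M_n$, with $m(\infty)=1$ and $m(0)=0$. Let $r$ correspond to $m$ through \eqref{e:m}.

We have $0\leq\Phi_l\leq\Lambda_l/\sqrt a$ and $|\Phi_l'|\leq\Lambda_l/(2a^{3/2})$. Therefore $|m_l|\leq\min(1,\sqrt a/\Lambda_l)$ and $|m_l'|\leq1/a$, so that
$$m(a)^2\leq C\min(1,a/n^3)^J,\qquad m'(a)^2\leq Ca^{-2}\min(1,a/n^3)^{J-1}.$$
Use the first bound for the first sum in \eqref{e:kl} and for the term $a=1$ of the second. Use the second bound for the remaining terms. The total is at most $C\sum_{a\geq1}a^{-\alpha-1}\min(1,a/n^3)^{J-1}\leq Cn^{-3\alpha}$.

It remains to bound $r$. All poles in \eqref{e:m} have modulus at most $2n$, so for $1\leq k\leq n$,
$$\xi_k(\alpha)_k=\frac1{2\pi\mathrm i}\oint_{|a|=4n}m(a)\,(a+\gamma)_{k-1}\,da.$$
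Indeed, terms of lower index give polynomials, and terms of higher index are $O(|a|^{-2})$ at infinity. On this circle, each fraction in the products of \eqref{e:cm} has modulus at most $(2+\sqrt2)/(2-\sqrt2)<6$. Thus $|m|\leq C6^n$. Since $(\alpha)_k\geq\alpha(k-1)!$,
$$|\xi_k|\leq C6^n\frac{(6n)^k}{(k-1)!}\leq Cn6^ne^{6n}.$$
Finally, $\xi_0=1$ and $|r(j)|\leq(n+1)2^n\max_k|\xi_k|$. \hfill$\square$

\paragraph{Lower bound.} We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the Kullback--Leibler divergence between two laws of the sample is bounded, and their parameters differ by $\eta$, the minimax root mean squared error is at least $c\eta$.

Let the $U_{g,t}$ be independent $\mathcal N(0,\sigma^2/2)$, and independent of the treatments. In the first model, $r_g=0$. For the second, take
$$n=\left\lfloor\frac{\log G}{4\log(C_1/\beta)}\right\rfloor,\qquad\eta=\frac{n^{3\alpha/2}}{\sqrt G},$$
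and $r$ from Lemma \ref{lem:hard}. Set $r_{g,\ell-1}=\eta r$ and $r_{g,\ell}=-\eta r$ in the cohort, and set all other coefficients to zero. For $G$ large, $\eta C_1^n\leq B\beta^n$, so both models are admissible. Their values of $\pi_\ell$ differ by $\eta$.

In the cohort, their conditional mean outcomes at $F+\ell-1+a$, $a\ge0$, differ by
$$\eta\big[m(a)1\{a<L_g\}-m(a-1)1\{1\leq a\leq L_g\}\big].$$
All other means agree. By \eqref{e:kl}, the divergence is at most $CG\eta^2n^{-3\alpha}=C$, for every $T$. \hfill$\square$

\subsection{Proposition \ref{p:other}}

For Point 1, keep the Gaussian errors above. Compare $r_g=0$ with the model whose only nonzero coefficient, in the cohort, is $r_{g,0}(n)=B\beta^n$. The values of $\pi_\ell$ differ by $B\beta^n$. The divergence is at most
$$CG\beta^{2n}\sum_{a\geq0}S_{a+n}^2/S_a\leq CG\beta^{2n}\sum_{a\geq0}S_{a+n}\leq CG(\beta^2\lambda)^n.$$
Take the smallest $n$ such that $G(\beta^2\lambda)^n\leq1$.

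For Point 2, let $I\subset(0,1)$ be a nondegenerate closed interval on which the density is bounded below. Then $p_a\geq c\lambda^a$, with $\lambda=\min I$. Take the largest $n$ with $\lambda^n\geq G^{-1/4}$. Then
$$\max_{1\leq a\leq n}|\DID_{a,k}-\ip{\bar r_k}{f_a}|=O_P(G^{-1/4}).$$
Let $\widehat r_k$ minimize this discrepancy over the compact set $\{r:|r(j)|\leq B\beta^j\text{ for all }j\}$, and let $e=\widehat r_k-\bar r_k$. Uniformly over $1\leq a\leq n$, $\int\rho^ae[\rho]d\mu=S_a\ip{e}{f_a}=O_P(G^{-1/4})$. Hence
$$\int\rho\,e[\rho]^2d\mu=\sum_je(j)\int\rho^{j+1}e[\rho]d\mu=O_P(G^{-1/4}+\beta^n).$$
The function $e[\cdot]$ has a bounded derivative on $I$, so $\sup_I|e[\cdot]|=O_P(G^{-\kappa'})$ for some $\kappa'>0$.

Fix $1<R_1<R_2<1/\beta$. On $|z|\leq R_2$, $|e[z]|\leq C$. The two-constants theorem (Ransford, 1995) gives $|e[z]|\leq C(\sup_I|e[\cdot]|/C)^{\omega(z)}$, where $\omega$ is the harmonic measure of $I$ in $\{|z|<R_2\}\setminus I$. This function is bounded away from zero on $|z|=R_1$. Cauchy's estimates on that circle give the result. \hfill$\square$

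\subsection{Point 1 of Theorem \ref{t:info}}

By Assumptions \ref{h:info} and \ref{h:sel},
$$E[r_{g,k}(j)f_{g,F+a}(j)|\Co]=E[r_{g,k}(j)X_{g,F+a+j}|\Co]=\bar r_k(j)x_{a+j}.$$
Therefore
\begin{equation}\label{e:delta}
\delta_{t+1}=\sum_{k=0}^t\sum_{j\geq0}\bar r_k(j)\big(x_{t-k+j}-f^\circ(j)\big).
\end{equation}
Let $e_a=x_a-x_\infty$ for $a\geq0$, and $e_a=0$ for $a<0$. For $d\in\mathbb Z$, let $\psi_d=\sum_{j-k=d}\bar r_k(j)$. Then $|\psi_d|\leq C\beta^{|d|}$ and $\pi_\infty=\sum_d\psi_d$. The coefficients with $k>t$ have total size $O(\beta^t)$, so
\begin{equation}\label{e:conv}
\delta_{t+1}=\delta_\infty+\sum_{d\in\mathbb Z}\psi_de_{t+d}+O(\beta^t),\qquad\delta_\infty=\sum_k\ip{\bar r_k}{x_\infty\1-f^\circ}.
\end{equation}
In particular, $\delta_\ell\to\delta_\infty$.

\paragraph{Sufficiency.} In case (b), $\pi_\infty=\delta_\infty/x_\infty$. In case (a), take two models with the same sequences, and let $\chi$ be the difference between their $\psi$. Suppose that $\chi\neq0$, and let $\Z$ now act on two-sided sequences. The sequence $(\chi[\Z]e)_t=\sum_d\chi_de_{t+d}$ is $O(\beta^{|t|})$. For $t\geq0$ this follows from \eqref{e:conv}, and for $t<0$ from the support of $e$.

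The Laurent series $\chi[z]$ is holomorphic on $\beta<|z|<1/\beta$. Let $P$ be the monic polynomial with its zeros on the unit circle, counted with multiplicity. Then $P/\chi[\cdot]$ is holomorphic near that circle, so its Laurent coefficients decay exponentially. Hence $P(\Z)e$ decays exponentially.

Now suppose that $y_t\to0$ as $t\to\infty$, and that $y_{t+1}-\zeta y_t$ decays exponentially, with $|\zeta|=1$. Then so does $y_t=-\sum_{i\geq0}\zeta^{-i-1}(y_{t+i+1}-\zeta y_{t+i})$. Removing the factors of $P$ one at a time shows that $e_t$ decays exponentially, which contradicts (a). So $\chi=0$.

\paragraph{Necessity.} Suppose that (a) and (b) both fail. Let
$$H_j(z)=\sum_{a\geq0}\big(x_{a+j}-f^\circ(j)\big)z^a,\qquad R_j(z)=\sum_{k\geq0}\bar r_k(j)z^k.$$
By \eqref{e:delta}, $\sum_t\delta_{t+1}z^t=\sum_jR_jH_j$. Recall that $f^\circ(0)=0$.

If $f^\circ(j)\neq0$ for some $j\geq1$, add $\eta(1-z)H_0$ to $R_j$ and $-\eta(1-z)H_j$ to $R_0$. This changes $\pi_\infty$ by $\eta f^\circ(j)$. Otherwise, $f^\circ=0$ and $x_\infty=0$. Then add $\eta H_0$ to $R_1$ and $-\eta H_1$ to $R_0$. This changes $\pi_\infty$ by $\eta x_0$, and $x_0\neq0$.

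In both cases the added coefficients decay exponentially, and no $\delta_\ell$ changes. Adding them to every $r_g$, and adjusting $U_{g,t}$ to keep $Y^\circ_{g,t}$ fixed, preserves all the assumptions for some $B$ and $\beta$. \hfill$\square$

\subsection{Point 2 of Theorem \ref{t:info} and Point 1 of Theorem \ref{t:rate}}

Both results follow from one construction. Write $\Delta y_t=y_{t+1}-y_t$.

\begin{lem}\label{lem:dec}
Let $e$ be a bounded two-sided sequence with $e_t\sim\kappa t^{-\alpha}$ as $t\to\infty$, where $\kappa\neq0$ and $\alpha>0$. Suppose that $y_t=y_\infty+\sum_d\psi_de_{t+d}+O(\beta^t)$, with $|\psi_d|\leq C\beta^{|d|}$. Fix an integer $n>\alpha$ and let $A=G^{1/(2n+4)}$. Suppose that $\Delta y_t$ and $\Delta e_t$, $A\leq t\leq2A$, are estimated with absolute errors summing to $O_P(A^2/\sqrt G)$. Then $\sum_d\psi_d$ can be estimated with error $O_P(G^{-(n-\alpha)/(2n+4)})$.
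\end{lem}
\emph{Proof.} Take a smooth, nonzero $\phi\geq0$ with compact support in $(1,2)$. For $0\leq i,k\leq n$, let $\phi_i(u)=u^{-i}\phi(u)$ and
$$b_i=\sum_t\phi_i(t/A)\Delta y_t,\qquad M_{ik}=\sum_t\phi_i^{(k)}(t/A)\Delta e_t,\qquad\vartheta_k=\sum_d\psi_d\frac{(-d/A)^k}{k!}.$$
The vector $\vartheta$ is bounded, and $\vartheta_0$ is the target. A change of index gives
$$b_i=\sum_d\psi_d\sum_t\phi_i\big((t-d)/A\big)\Delta e_t+O(A\beta^A).$$
Expand $\phi_i$ around $t/A$ to order $n$. For $|d|\leq A/2$, only $O(A)$ values of $t$ contribute, so the remainder in the inner sum is at most $C|d|^{n+1}A^{-n}$. The terms with $|d|>A/2$, and their Taylor polynomials, contribute $O(A\beta^{A/2})$. Thus $b=M\vartheta+O(A^{-n})$.

By summation by parts, convergence of Riemann sums, and integration by parts,
$$A^\alpha M_{ik}\to-\kappa\int u^{-\alpha}\phi_i^{(k+1)}(u)\,du=-\kappa(\alpha)_{k+1}\int u^{-i-k}u^{-\alpha-1}\phi(u)\,du.$$
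The limit is a positive definite Gram matrix times an invertible diagonal matrix. So $\|M^{-1}\|=O(A^\alpha)$. The plug-in estimators $\widehat b$ and $\widehat M$ have errors $O_P(A^2/\sqrt G)=O_P(A^{-n})$. Since $n>\alpha$, $\widehat M^{-1}\widehat b-\vartheta=O_P(A^{\alpha-n})$. \hfill$\square$

\paragraph{Point 2 of Theorem \ref{t:info}.} Apply Lemma \ref{lem:dec} to \eqref{e:conv}. Estimate $x_a$ by the cohort's average dose, and $\delta_\ell$ by comparing the cohort with not-yet-switchers. With probability tending to one, the cohort and the never-switchers each contain at least $cG$ groups. On that event and conditional on the first switches, the estimators are unbiased. Their variances are at most $C/G$ and $C\ell^2/G$, by Assumptions \ref{h:pt} and \ref{h:var} and because $Y_{g,t}-Y^\circ_{g,t}$ is bounded. The error condition of the lemma follows. Take $n$ large.

\paragraph{Point 1 of Theorem \ref{t:rate}.} Let $R=\sum_{k<\ell}\bar r_k$. Apply Lemma \ref{lem:dec} with $e_a=S_a\sim(\kappa/\alpha)a^{-\alpha}$ and
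$$y_a=S_a\ip{R}{f_a}=\sum_{j\geq0}R(j)S_{a+j}.$$
The target is then $\sum_jR(j)=\pi_\ell$. Let $\widehat S_a$ be the cohort's empirical survival function, and let $\widehat y_a=\widehat S_a\sum_{k<\ell}\DID_{a,k}$.

The quantity $GA^{-\alpha-1}$ is a positive power of $G$. So with probability tending to one, $N_a\geq cGp_a$ and $\widehat S_a\leq2S_a$ for all $a\leq2A+2$. On that event, the mean absolute error of $\widehat S_a$ is at most $C/\sqrt G$. That of $\widehat y_a$ is at most $C(1+S_a/\sqrt{p_a})/\sqrt G\leq Ca/\sqrt G$. The error condition holds, and it remains to take $n$ large. \hfill$\square$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Abbring, J. and G. van den Berg (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71.

Auclert, A., B. Bard\'oczy, M. Rognlie and L. Straub (2021). Using the sequence-space Jacobian to solve and estimate heterogeneous-agent models. \emph{Econometrica} 89.

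Bae, S.-K., M. Jensen and S. Murdock (2005). Long-run neutrality in a fractionally integrated model. \emph{Journal of Macroeconomics} 27.

Barnichon, R. and G. Mesters (2023). A sufficient statistics approach for macro policy. \emph{American Economic Review} 113.

Borwein, P. and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

de Chaisemartin, C. and X. D'Haultf\oe uille (2020). Difference-in-differences estimators of intertemporal treatment effects. arXiv:2007.04267.

de Chaisemartin, C. and X. D'Haultf\oe uille (2025). Treatment-effect estimation in complex designs under a parallel-trends assumption. Working paper.

Douglas, R., H. Shapiro and A. Shields (1970). Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Annales de l'Institut Fourier} 20.

Fisher, M. and J. Seater (1993). Long-run neutrality and superneutrality in an ARIMA framework. \emph{American Economic Review} 83.

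Hennessy, C. and D. Livdan (2021). Learning, parameter drift, and the credibility revolution. \emph{Journal of Monetary Economics} 117.

Hennessy, C. and I. Strebulaev (2020). Beyond random assignment: credible inference and extrapolation in dynamic economies. \emph{Journal of Finance} 75.

Lucas, R. (1976). Econometric policy evaluation: a critique. \emph{Carnegie-Rochester Conference Series on Public Policy} 1.

Malani, A. and J. Reif (2015). Interpreting pre-trends as anticipation: impact on estimated treatment effects from tort reform. \emph{Journal of Public Economics} 124.

Manuel, E. and C. Wolf (2026). Identifying policy causal effects from rule changes. Working paper.

McKay, A. and C. Wolf (2023). What can time-series regressions tell us about policy counterfactuals? \emph{Econometrica} 91.

Pesaran, M. H. (1981). Identification of rational expectations models. \emph{Journal of Econometrics} 16.

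Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Sargent, T. (1971). A note on the ``accelerationist'' controversy. \emph{Journal of Money, Credit and Banking} 3.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\endgroup
\end{document}
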